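# ESCAPE RATES AND MULTIPLIERS IN CONSTRAINED OPTIMIZATION PROBLEMS WITH LIPSCHITZIAN OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when every locally Lipschitzian objective minimized at a given feasible point has a multiplier for Ioffe's subdifferential, which is the limiting subdifferential in reflexive spaces. If the multiplier cone is convex and weak\* closed, this happens exactly when no finite dimensional arc with velocities in the linearized cone leaves the feasible set at a linear rate. In finite dimensions a game gives the answer for every closed multiplier cone. In the convex case we deduce a sharp lower bound on the size of the feasible set, and we show that the blow-ups of that set do not determine the answer. For $C^k$ constraints in finite dimensions with a convex semialgebraic target and a closed multiplier cone, we find exactly which error bounds make Abadie's condition sufficient.

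**Key words.** error bounds, limiting subdifferential, multiplier, qualification conditions, tangent cone

**AMS subject classifications.** 49J52, 49K27, 90C30, 90C46

## 1. Introduction

We study the limits of the multiplier rule for the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{subject to } G(x)\cap C\neq\varnothing .$$

Here $X$ and $Y$ are Banach spaces, $f$ is locally Lipschitzian, $G:X\rightrightarrows Y$ has a closed graph, and both $C$ and the feasible set $F:=G^{-1}(C)$ are closed. We fix a feasible point, which we take to be $0$, and some $\overline y\in G(0)\cap C$. The *multiplier cone* and the *linearized cone* are

$$M:=D^*G(0,\overline y)(N(C,\overline y)),\qquad K:=\{v\in X:\langle m,v\rangle\le0\ \ \forall m\in M\}.$$

If $G$ is a map $g$ of class $C^1$ and $C$ is convex, then $M=g'(0)^\intercal(N(C,g(0)))$ and $K=g'(0)^{-1}(T(C,g(0)))$, where $T$ denotes the contingent cone. The cone $M$ is also convex for the tolerance constraints $G(x):=g(x)+r(x)B$ of [16] when $B$, $C$ are closed convex, $g$, $r$ are of class $C^1$, and $r(0)\ne0$; see [16, Lem. 16].

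Penot [16], extending work of Azé [2], considered the following property, in which $\partial$ is a subdifferential:

(L) Every locally Lipschitzian $f$ having a local minimum on $F$ at $0$ satisfies $0\in\partial f(0)+M$.

He derived it from the qualification condition

$$\text{(CCQ)}\qquad N(F,0)\subset M$$

and, under a compatibility assumption, from a linear error bound [16, Thms. 5, 11]. His converse results concern uniformly bounded multipliers at all nearby feasible points. Our purpose is to find how far the two sufficient conditions can be weakened if one only wants (L).

For differentiable objectives and classical constraints, Gould and Tolle [7] showed that Guignard's condition is the weakest one. For Lipschitzian objectives, conditions of the type of Abadie's [1],

$$\text{(A)}\qquad K\subset T(F,0),$$

give primal optimality conditions [13] and multiplier rules with convex-valued subdifferentials [19]. For the limiting subdifferential the usual hypotheses are metric subregularity and the asymptotic regularity of Mehlitz [12]. In finite dimensions both imply (CCQ). Further links between error bounds and normal cone inclusions are given in [18]. We know of no earlier necessary and sufficient condition for (L) with the limiting subdifferential.

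Condition (A) says that no *ray* of $K$ leaves $F$ at a linear rate. We show that the right condition is obtained by replacing rays with finite dimensional *arcs* whose velocities lie in $K$. More precisely, when $M$ is convex and weak\* closed, the largest residual in the multiplier rule over objectives of Lipschitz rate one is equal to the best rate of escape along such arcs (Theorem 5). In finite dimensions, convexity can be dropped by replacing arcs with strategies in a game (Theorem 8).

We draw three consequences.

- If $M$ is convex and $K$ has dimension $d\ge 2$, property (L) forces $F$ to have dimension at least $d-1$ at $0$, in the sense of covering numbers. This bound is attained, whereas (A) forces no positive dimension (Theorem 9).
- Two smooth constraints in the plane can have the same Taylor series, the same limiting normal cone, and the same family of blow-ups, while one satisfies (L) and the other has the largest possible residual (Theorem 11). Thus no condition on these data characterizes (L).
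- In finite dimensions, for $g$ of class $C^k$, $C$ convex semialgebraic, and $M$ closed, an error bound with gauge $\varphi$ guarantees that (A) implies (L) if and only if $\varphi(s)$ is not $o(s^k)$ (Theorem 12).

Section 2 contains the tools and section 3 the characterizations. The three consequences are proved in sections 4–6, and section 7 summarizes the implications. We write $B_X$ for the closed unit ball, $B[x,r]$ for a closed ball, and $d_F$ for the distance to $F$.

## 2. Tools from nonsmooth analysis

Let $f$ be locally Lipschitzian. For a finite dimensional subspace $E$ of $X$, let $\partial^Ef(x)$ be the set of $p\in X^*$ such that $f(x+u)\ge f(x)+\langle p,u\rangle-o(\|u\|)$ for $u\in E$. Unless otherwise stated, $\partial$ is Ioffe's subdifferential, given for such functions by

$$\partial f(x):=\bigcap_E\ \bigcap_{\rho>0}\ \mathrm{w^*cl}\bigcup_{z\in B[x,\rho]}\partial^Ef(z).\tag{1}$$

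We use the following standard facts; see [8] and [15, Chap. 7].

(P1) If $f$ has rate $\kappa$ near $x$, then $\partial f(x)$ is a nonempty weak\* compact subset of $\kappa B_{X^*}$. The graph of $\partial f$ is closed for the product of the norm and weak\* topologies.

(P2) If $f$ is convex, $\partial f$ is the subdifferential of convex analysis.

(P3) If $f$ and $q$ are Lipschitzian and $f+q$ has a local minimum at $x$, then $0\in\partial f(x)+\partial q(x)$.

In weakly compactly generated Asplund spaces, hence in reflexive spaces, $\partial f$ is the limiting subdifferential [14, Thm. 3.59]. We denote Clarke's subdifferential [4] by $\partial_C$.

Let $\mathcal O$ be the set of functions $f:X\to\mathbb R$ that are Lipschitzian with rate $1$, vanish at $0$, and have a local minimum on $F$ at $0$. With $\overline M$ the weak\* closure of $M$, define the *multiplier defect*

$$\operatorname{def}(F,M):=\sup_{f\in\mathcal O}\ d\big(0,\partial f(0)+\overline M\big)\in[0,1].$$

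Define $\operatorname{def}_C(F,M)$ in the same way with $\partial_C$. By Lipschitzian extension, it makes no difference to require the rate $1$ only near $0$. The set $\partial f(0)+\overline M$ is weak\* closed. Therefore (L) implies that the defect is zero, and the converse holds when $M$ is weak\* closed. The same is true for $\partial_C$.

The first lemma is classical.

**Lemma 1.** *If $M$ is a convex cone in $X^*$ with polar cone $K\subset X$, then $d(-p,\overline M)=\sup\{\langle-p,v\rangle:v\in K\cap B_X\}$ for all $p\in X^*$.*

*Proof.* For $m\in\overline M$ and $v\in K\cap B_X$ one has $\langle-p,v\rangle\le\langle-p-m,v\rangle\le\|p+m\|$. If $0<r<d(-p,\overline M)$, the weak\* compact ball $-p+rB_{X^*}$ can be strictly separated from $\overline M$ by a unit vector $v\in X$. This gives $v\in K$ and $\langle-p,v\rangle>r$. ∎

The next lemma is a version of the multidirectional mean value inequality of Clarke and Ledyaev [5]. We include a proof suited to our setting.

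**Lemma 2.** *Let $f:X\to\mathbb R$ have rate $1$, let $V\subset B_X$ be nonempty, compact, and convex, and let $x\in X$, $c,h>0$. Suppose that $\min_{v\in V}\langle p,v\rangle<-c$ for all $z\in B[x,h]$ and $p\in\partial f(z)$. Then $f(x+hv)\le f(x)-ch$ for some $v\in V$.*

*Proof.* Suppose not. Then $(t,v)\mapsto f(x+tv)+ct$ attains its minimum on $[0,h]\times V$ at some $(t_0,v_0)$ with $\eta:=h-t_0>0$. Set $z:=x+t_0v_0$. Since $t_0v_0+sv\in(t_0+s)V$, we have

$$f(z+sv)+cs\ge f(z)\qquad\forall s\in[0,\eta],\ v\in V.$$

The function $q(w):=\min\{\|w-sv\|+cs:s\in[0,\eta],\ v\in V\}$ is Lipschitzian. It is convex because the pairs $(s,sv)$ form a convex set. Moreover $q(0)=0$ and $f(z+w)+q(w)\ge f(z)$ for all $w$. By (P2) and (P3), some $p\in\partial f(z)$ satisfies $\langle-p,w\rangle\le q(w)$ for all $w$. Taking $w=\eta v$ gives $\langle p,v\rangle\ge-c$ for all $v\in V$, a contradiction. ∎

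In the other direction, we build an objective from a set of escaping positions.

**Lemma 3.** *Let $0<c<c'$ and $\tau>0$. Let $S\subset[0,\tau]\times X$ contain $(0,0)$ and satisfy $d_F(z)\ge c't$ for all $(t,z)\in S$. Then*

$$f(x):=\inf\{\|x-z\|-ct:(t,z)\in S\}\tag{2}$$

*belongs to $\mathcal O$. Let $V$ be a compact subset of a finite dimensional subspace $E$ such that*

$$(t,z)\in S,\ \ t\le\tau/2,\ \ 0<h\le\tau/2\ \Longrightarrow\ \exists v\in V:\ (t+h,z+hv)\in S.\tag{3}$$

*Then $\min_{v\in V}\langle p,v\rangle\le-c$ for all $p\in\partial f(0)$.*

*Proof.* The function $f$ is finite, has rate $1$, is nonnegative on $F$, and satisfies $f(0)\le0$. Thus $f\in\mathcal O$.

Let $\|x\|<(c'-c)\tau/4$. For $(t,z)\in S$ with $t>\tau/2$, the inequality $\|z\|\ge d_F(z)\ge c't$ gives

$$\|x-z\|-ct\ge(c'-c)\tau/2-\|x\|>\|x\|.$$

Since the pair $(0,0)$ gives the value $\|x\|$, the infimum in (2) can be restricted to $t\le\tau/2$. For such pairs and $0<h\le\tau/2$, relation (3) yields $\min_{v\in V}f(x+hv)\le\|x-z\|-ct-ch$. Hence

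$$\min_{v\in V}f(x+hv)\le f(x)-ch.$$

Letting $h\to0_+$, we get $\min_{v\in V}\langle p,v\rangle\le-c$ for all $p\in\partial^Ef(x)$. This minimum is a weak\* continuous function of $p$, since $V\subset E$. The conclusion follows from (1). ∎

## 3. Multipliers and escape rates

**Definition 4.** *An arc $\gamma:[0,\tau]\to X$, with $\tau>0$, is* admissible *if $\gamma(0)=0$, its range lies in a finite dimensional subspace, and*

$$\gamma(t)-\gamma(s)\in(t-s)(K\cap B_X)\qquad\text{for }0\le s\le t\le\tau.$$

*The* escape rate *is*

$$\operatorname{esc}(F,K):=\sup_{\gamma\ \text{admissible}}\ \liminf_{t\to0_+}\frac{d_F(\gamma(t))}{t}.$$

*The* arcwise Abadie condition *(AA) is the relation $\operatorname{esc}(F,K)=0$.*

An arc with a positive rate of escape is the core of a twisted cone in $X\setminus F$ with vertex $0$, of the kind used to define John domains [11]. The passage from subgradient inequalities to descent arcs in the next proof follows the usual treatment of weakly decreasing systems [6, Chap. 4].

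**Theorem 5.** *Let $X$ be a Banach space and suppose $M$ is convex. Then*

$$\operatorname{def}(F,M)=\operatorname{esc}(F,K),\qquad \operatorname{def}_C(F,M)=\sup_{v\in K\cap B_X}\liminf_{t\to0_+}\frac{d_F(tv)}t.\tag{4}$$

*If $M$ is also weak\* closed, then* (L) *is equivalent to* (AA)*, and* (L) *for $\partial_C$ is equivalent to* (A)*.*

The assertions about $\partial_C$ are included for comparison; the sufficiency of (A) in that case is well known.

*Proof.* Let $f\in\mathcal O$ and $0<c<d(0,\partial f(0)+\overline M)$. By Lemma 1, the weak\* open sets $\{p:\langle p,v\rangle<-c\}$, with $v\in K\cap B_X$, cover $\partial f(0)$. Take a finite subcover, and let $V\subset K\cap B_X$ be the convex hull of the corresponding vectors. By (P1) and the weak\* compactness of $B_{X^*}$, there is some $\tau>0$ such that

$$\min_{v\in V}\langle p,v\rangle<-c\qquad\forall z\in B[0,\tau],\ p\in\partial f(z).$$

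We take $\tau$ so small that $f\ge0$ on $F\cap B[0,2\tau]$. For $x\in B[0,\tau]$, the other points of $F$ are farther from $x$ than $0$ is. Hence

$$d_F(x)\ge-f(x)\qquad\forall x\in B[0,\tau].\tag{5}$$

Apply Lemma 2 $n$ times with $h:=\tau/n$, starting from $x_0:=0$. We get points $x_0,\dots,x_n$ with $x_{i+1}\in x_i+hV$ and $f(x_i)\le-cih$. The polygonal arc $\gamma_n$ with $\gamma_n(ih)=x_i$ satisfies $\gamma_n(t)-\gamma_n(s)\in(t-s)V$ for $s\le t$. By Ascoli's theorem, a subsequence converges uniformly to an admissible arc $\gamma$, and $f(\gamma(t))\le-ct$ on $[0,\tau]$. By (5), $\operatorname{esc}(F,K)\ge c$.

Conversely, let $0<c<c'<\operatorname{esc}(F,K)$. There is an admissible arc $\gamma:[0,\tau]\to E$, with $\dim E<\infty$, such that $d_F(\gamma(t))\ge c't$ on $[0,\tau]$. Apply Lemma 3 with $S$ the graph of $\gamma$ and $V:=K\cap B_X\cap E$. By Lemma 1, the resulting $f\in\mathcal O$ satisfies $d(-p,\overline M)\ge c$ for every $p\in\partial f(0)$. This proves the first formula.

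Now let $f\in\mathcal O$ and $0<c<d(0,\partial_Cf(0)+\overline M)$. The same covering argument gives a polytope $V\subset K\cap B_X$ such that

$$\max_{p\in\partial_Cf(0)}\ \min_{v\in V}\langle p,v\rangle<-c.$$

As $\partial_Cf(0)$ is convex, the minimax theorem yields some $v\in V$ for which the Clarke derivative satisfies $f^\circ(0;v)<-c$. Then $d_F(tv)\ge-f(tv)\ge ct$ for small $t$. For the reverse inequality, use the preceding paragraph with $\gamma(t):=tv$. The function (2) is then convex, so that $\partial_Cf(0)=\partial f(0)$.

The last assertion follows, since $v\in T(F,0)$ means that $\liminf_{t\to0_+}d_F(tv)/t=0$. ∎

In the classical setting, closedness of $M$ is itself necessary.

**Corollary 6.** *Let $G=g$ be of class $C^1$, let $C$ be convex, and suppose $X$ is reflexive or $Y$ is finite dimensional. Then* (L) *holds if and only if $M$ is weak\* closed and* (AA) *holds.*

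*Proof.* It suffices to show that (L) makes $M$ norm closed, because a norm closed convex cone is weak\* closed if $X$ is reflexive or if the cone is finite dimensional.

Each $x^*\in M$ satisfies $\langle x^*,x\rangle\le o(\|x\|)$ on $F$, and so does each $x^*$ in the norm closure of $M$. For such an $x^*$, choose a bounded nondecreasing function $\varepsilon\ge0$ with $\varepsilon(0_+)=0$ and $\langle x^*,x\rangle\le\varepsilon(\|x\|)\|x\|$ on $F$. The function

$$f(x):=-\langle x^*,x\rangle+\int_0^{2\|x\|}\varepsilon(s)\,ds$$

is convex, Lipschitzian, and nonnegative on $F$, with $f(0)=0$ and $\partial f(0)=\{-x^*\}$. By (L), $x^*\in M$. ∎

**Corollary 7.** *Suppose $M$ is convex and weak\* closed. Suppose that for every $\varepsilon>0$ there is a sequence $(t_n)\to0_+$ such that $\limsup_nd_F(t_nv)/t_n\le\varepsilon$ for all $v\in K\cap B_X$. Then* (L) *holds.*

*Proof.* If $\gamma$ is admissible, $(\gamma(t_n)/t_n)$ has a cluster point in $K\cap B_X$. Hence $\liminf_nd_F(\gamma(t_n))/t_n\le\varepsilon$, and (AA) holds. ∎

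This covers the following form of the condition of Kuhn and Tucker [10]:

$$\text{(KT)}\qquad\lim_{t\to0_+}d_F(tv)/t=0\quad\forall v\in K.$$

When $M$ is not convex, as with complementarity constraints, its polar cone loses information. We then use a game with horizon $\tau>0$ between a *guard* and a *runner*. The initial position is $(0,0)\in\mathbb R\times X$. At a position $(t,x)$ with $t<\tau$, the guard chooses a multiplier $m\in M$ and a duration $h\in\,]0,\tau-t]$. The runner replies with a velocity in

$$V_m:=\{v\in B_X:\langle m,v\rangle\le0\},$$

and the position becomes $(t+h,x+hv)$. Let $\operatorname{val}(F,M)$ be the supremum of the $c\ge0$ for which, for some $\tau>0$, the runner has a strategy ensuring $d_F(x)\ge ct$ at every position reached.

**Theorem 8.** *If $X$ is finite dimensional, then $\operatorname{def}(F,M)=\operatorname{val}(F,M)$, whether or not $M$ is convex. If moreover $M$ is closed,* (L) *holds if and only if $\operatorname{val}(F,M)=0$.*

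*Proof.* Let $f\in\mathcal O$ and $0<c<d(0,\partial f(0)+\overline M)$. By (P1), there is some $\tau>0$ such that (5) holds and $d(-p,M)>c$ for all $p\in\partial f(z)$, $z\in B[0,\tau]$. Given $m\in M$, Lemma 1 applied to the ray $\mathbb R_+m\subset M$ shows that $\min_{v\in V_m}\langle p,v\rangle<-c$ for these $p$.

Every position satisfies $\|x\|\le t$, so that $B[x,h]\subset B[0,\tau]$. By Lemma 2, the runner can always reply so that $f(x+hv)\le f(x)-ch$. Then $d_F(x)\ge-f(x)\ge ct$ at every position, and $\operatorname{val}(F,M)\ge c$.

Conversely, let $0<c<c'<\operatorname{val}(F,M)$. Fix a strategy ensuring the rate $c'$, and let $S$ be the set of all positions that can be reached under it. (This is a discrete form of a stable bridge in the sense of [9].) Relation (3) holds with $V=V_m$ for every $m\in M$. Let $f$ be given by (2); it does not depend on $m$. For $p\in\partial f(0)$ and $m\in M$, Lemma 3 provides some $v\in V_m$ with $\langle p,v\rangle\le-c$. Hence $\|p+m\|\ge-\langle p+m,v\rangle\ge c$, and $\operatorname{def}(F,M)\ge c$. ∎

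## 4. A lower bound on the feasible set

Let $\nu(r,\varepsilon)$ be the least number, possibly infinite, of closed balls of radius $\varepsilon r$ that cover $F\cap B[0,r]$, and set

$$\nu(\varepsilon):=\limsup_{r\to0_+}\nu(r,\varepsilon).$$

If $K$ has dimension $d$, condition (KT) forces $\nu(\varepsilon)$ to be at least of order $\varepsilon^{-d}$. Property (L) allows one to save exactly one dimension.

**Theorem 9.** *Suppose $M$ is convex, $K$ contains $d\ge2$ linearly independent vectors, and* (L) *holds. Then there is some $\kappa>0$, depending only on $d$, $K$, and the norm, such that*

$$\nu(\varepsilon)\ge\kappa\,\varepsilon^{1-d}\qquad\forall\varepsilon\in\,]0,1].$$

*The exponent is attained by a $C^\infty$ equality constraint on $\mathbb R^d$ with $K=\mathbb R^d$. Another such constraint satisfies* (A) *and $\nu(\varepsilon)\le2$ for all $\varepsilon$.*

*Proof.* Take independent vectors $e_1,\dots,e_d\in K$ with $\sum_i\|e_i\|\le1/3$. Let $\mu$ be the normalized Lebesgue measure on

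$$D:=\Big\{\sum_iu_ie_i:1\le u_i\le2\Big\}\subset\tfrac23B_X.$$

For $x,y\in D$ we have $2x-y\in K\cap B_X$. Choose $a>0$ such that every ball of radius $\rho$ has $\mu$-measure at most $a\rho^d$.

Let $x,y$ be independent with law $\mu$, and set $w_\theta:=\theta x+(1-\theta)y/2$ for $\theta\in[0,1]$. One of the two coefficients is at least $1/3$. By Fubini's theorem, $w_\theta$ lies in a given ball of radius $3\varepsilon$ with probability at most $a(9\varepsilon)^d$. If the segment $[y/2,x]$ meets a ball of radius $2\varepsilon$, then $w_\theta$ lies in the concentric ball of radius $3\varepsilon$ for one of the at most $2/\varepsilon$ multiples $\theta$ of $\varepsilon$ in $[0,1]$. Thus the segment meets a given ball of radius $2\varepsilon$ with probability at most $2\cdot9^da\,\varepsilon^{d-1}$.

Set $\kappa:=(32\cdot9^da)^{-1}$ and suppose $\nu(\varepsilon)<\kappa\varepsilon^{1-d}$. Call $(x,y)$ *$n$-bad* if some point of $[y/2,x]$ is at distance less than $\varepsilon$ from $2^nF\cap B_X$. For $n\ge n_0$, with $n_0$ large, this set is covered by fewer than $\kappa\varepsilon^{1-d}$ balls of radius $\varepsilon$. Hence the $n$-bad pairs have measure at most $1/16$.

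Call $x$ *$n$-good* if $\mu\{y:(x,y)\text{ is }n\text{-bad}\}\le1/4$. The points that are not $n$-good have measure at most $1/4$. Starting from an $n_0$-good point, we can therefore choose inductively $n$-good points $x_n$ such that $(x_n,x_{n+1})$ is not $n$-bad: at each step the excluded points have measure at most $1/2$.

Let $\gamma$ be the polygonal arc with $\gamma(0)=0$ and $\gamma(2^{-n})=2^{-n}x_n$. Its velocities are the vectors $2x_n-x_{n+1}$, so it is admissible. The points of $2^nF$ outside $B_X$ are at distance at least $1/3$ from $[x_{n+1}/2,x_n]$. It follows that $d_F(\gamma(t))\ge\varepsilon t/3$ on $[0,2^{-n_0}]$. By (4), this contradicts (L).

For the examples, recall that every closed subset $F$ of $\mathbb R^d$ is the zero set of a $C^\infty$ function $g\ge0$. With $C:=\{0\}$ one then has $M=\{0\}$ and $K=\mathbb R^d$.

Let $F$ consist of $0$ and the spheres of radii $2^{-j}$ centered at $0$. Every arc starting at $0$ meets $F$ at arbitrarily small positive times, so (L) holds by Theorem 5. Summing a geometric series over the radii between $\varepsilon r$ and $r$ gives $\nu(r,\varepsilon)=O(\varepsilon^{1-d})$, uniformly in $r$.

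Finally, let $F:=\{0\}\cup\{u_j/j!:j\ge1\}$, with $(u_j)$ dense in the unit sphere. Then $T(F,0)=\mathbb R^d$. For fixed $\varepsilon$ and small $r$, at most one point of $F$ has its norm in $]\varepsilon r,r]$, so $\nu(\varepsilon)\le2$. ∎

## 5. Multipliers and blow-ups

A *blow-up* of $F$ at $0$ is a Painlevé–Kuratowski limit of sets $F/t_n$ with $(t_n)\to0_+$. In finite dimensions, $K$ and the family of blow-ups determine whether (A), (KT), and Guignard's condition hold. We show that they do not determine whether (L) holds.

Identify the Euclidean plane with $\mathbb C$. We use the familiar slowly spiraling map

$$\alpha(r):=\log\log(e+1/r),\qquad\Phi(z):=e^{i\alpha(|z|)}z,\qquad\Phi(0):=0.$$

The function $\alpha$ is a decreasing bijection of $]0,\infty[$ onto itself. The map $\Phi$ is a norm preserving homeomorphism, whose inverse is obtained by changing $\alpha$ into $-\alpha$. Both maps are smooth outside $0$. Set

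$$f_0(z):=\operatorname{Im}\Phi^{-1}(z).$$

**Lemma 10.** (a) *$\Phi$ and $\Phi^{-1}$ are Lipschitzian with rate $2$.*

(b) *As $t\to0_+$, $e^{-i\alpha(t)}\Phi(tz)/t\to z$ uniformly on bounded sets.*

(c) *If $f_0\ge0$ on $F$, then $\operatorname{def}(F,\{0\})=1$.*

*Proof.* The quantity

$$r|\alpha'(r)|=\frac1{(1+er)\log(e+1/r)}$$

is at most $1$ and tends to $0$ with $r$. At $z\ne0$, the derivatives of $\Phi$ and $\Phi^{-1}$ differ from rotations by operators of norm $|z|\,|\alpha'(|z|)|$. This proves (a).

For $R\ge1$ and $0<|z|\le R$, the error in (b) is at most

$$|z|\,|\alpha(t|z|)-\alpha(t)|\le|z|\,\big|\log|z|\big|\sup_{r\le Rt}r|\alpha'(r)|,$$

which proves (b).

The description of the derivative also gives $|\nabla f_0(z)|\to1$ as $z\to0$. For each unit vector $u$, one has $f_0(tu)=-t$ for arbitrarily small $t>0$, so $f_0$ has no Fréchet subgradient at $0$. Hence $\partial f_0(0)$ lies in the unit circle. For each $\varepsilon>0$, the function $f_0/(1+\varepsilon)$ has rate $1$ near $0$, and (c) follows. ∎

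**Theorem 11.** *There are $C^\infty$ functions $g_1,g_2:\mathbb R^2\to\mathbb R$, vanishing at $0$ with all their derivatives, whose zero sets $F_1,F_2$ have the same blow-ups and the same limiting normal cone at $0$, and such that:*

(a) *the constraint $g_1(x)=0$ satisfies* (L)*, although it satisfies neither* (CCQ) *nor* (KT)*;*

(b) *the constraint $g_2(x)=0$ has multiplier defect $1$.*

*Proof.* Define $r_k$ by $\alpha(r_k)=k$ for $k\ge1$, so that $r_{k+1}/r_k\to0$. Let $H:=\{z:|z|=1,\ \operatorname{Im}z\ge0\}$ and

$$S_1:=\mathbb R\cup\bigcup_k(-1)^kr_kH,\qquad S_2:=\mathbb R\cup\bigcup_kr_kH,\qquad F_j:=\Phi(S_j).$$

These sets are closed. Take a nonnegative $C^\infty$ function with zero set $F_j$ and compose it with $s\mapsto e^{-1/s}$, extended by $0$ for $s\le0$. This gives $g_j$, and in both cases $M=\{0\}$.

Since $f_0\ge0$ on $F_2$, assertion (b) follows from Lemma 10(c).

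Suppose an arc $\gamma$ starting at $0$ avoids $F_1$ on some interval $]0,\tau]$. Then $\Phi^{-1}\circ\gamma$ stays in one of the two open half-planes bounded by $\mathbb R$ on that interval. Its modulus takes all small positive values, so it meets the half-circle $(-1)^kr_kH$ for every large $k$ of the appropriate parity. This is a contradiction. Thus (AA) holds for $F_1$, and Theorem 5 gives (L).

We claim that the blow-ups of either $F_j$ are exactly the sets

$$\omega(\mathbb R\cup\rho H),\qquad|\omega|=1,\ \rho\ge0.\tag{6}$$

Let $(t_n)\to0_+$. After passing to a subsequence, $e^{i\alpha(t_n)}\to\omega$ and one of two cases occurs.

- For some integers $k_n$ of constant parity, $r_{k_n}/t_n\to\rho\in\,]0,\infty[$. Since $r_{k+1}/r_k\to0$, the sets $S_j/t_n$ converge to $\mathbb R\cup(\pm\rho H)=\pm(\mathbb R\cup\rho H)$.
- One has $\min_k|\log(r_k/t_n)|\to\infty$. Then $S_j/t_n\to\mathbb R$.

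By Lemma 10(b) and the preservation of norms, the limit of $F_j/t_n$ is $\omega$ times the limit of $S_j/t_n$. So every blow-up has the form (6).

Conversely, let $|\omega|=1$ and $\rho>0$. As $\pi$ is irrational, there are even integers $k_n\to\infty$ with $e^{ik_n}\to\omega$. For $t_n:=r_{k_n}/\rho$ we have $\alpha(t_n)-k_n\to0$, and both sequences $(F_j/t_n)$ converge to (6). For $\rho=0$, choose integers $k_n\to\infty$ with $e^{i(k_n+1/2)}\to\omega$, and define $t_n$ by $\alpha(t_n)=k_n+1/2$. Since $r\alpha'(r)\to0$, the second case occurs, and the limit is $\omega\mathbb R$. The claim is proved.

A line is a blow-up of $F_1$ while $K=\mathbb R^2$, so (KT) fails. Near each point $\Phi(r)$ with $r>0$ different from all $r_k$, both sets are a smooth curve whose tangent direction is $e^{i\alpha(r)}+o(1)$ as $r\to0$. Hence both limiting normal cones at $0$ equal $\mathbb R^2$, and (CCQ) fails. ∎

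## 6. Error bounds and Abadie's condition

A *gauge* is a nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ whose only zero is $0$. For $G=g$ we consider the following property:

(EB$_\varphi$) There is some $\beta>0$ such that $\varphi(d_F(x))\le\beta\,d_C(g(x))$ for $x$ near $0$.

The error bound of [16] is the case $\varphi(s)=s$. We determine how far it can be weakened in the presence of (A).

**Theorem 12.** *For a gauge $\varphi$ and an integer $k\ge1$, the following assertions are equivalent:*

(a) *$\limsup_{s\to0_+}\varphi(s)/s^k>0$.*

(b) *Whenever $X$, $Y$ are Euclidean spaces, $g$ is of class $C^k$, $C$ is closed, convex, and semialgebraic, and $M$ is closed, conditions* (A) *and* (EB$_\varphi$) *imply* (L)*.*

*If* (a) *fails, there is a counterexample with $X=\mathbb R^2$, $Y=\mathbb R$, $C=\{0\}$, and defect $1$, in which $g'(x)\ne0$ at every feasible $x\ne0$. If* (a) *fails for every $k$, this $g$ is of class $C^\infty$.*

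*Proof.* Assume (a), and choose $a>0$ and $(s_n)\to0_+$ with $\varphi(s_n)\ge as_n^k$. Let the data be as in (b), with (A) and (EB$_\varphi$) satisfied. Given $\varepsilon>0$, set $t_n:=s_n/\varepsilon$ and choose $\delta>0$ with $2^{k+1}\beta\delta<a\varepsilon^k$. Let $P$ be the Taylor polynomial of $g$ of degree $k$ at $0$. The set

$$Q:=\{x:d_C(P(x))\le\delta\|x\|^k\}$$

is semialgebraic. Near $0$ we have $\|g(x)-P(x)\|\le\delta\|x\|^k$. Hence, for $x$ near $0$,

$$x\in F\Longrightarrow x\in Q\Longrightarrow\varphi(d_F(x))\le2\beta\delta\|x\|^k.$$

Let $v\in K\cap B_X$. By (A), $v\in T(Q,0)$, that is, $\liminf_{t\to0_+}d_Q(tv)/t=0$. The function $t\mapsto d_Q(tv)/t$ is semialgebraic, hence monotone near $0$ (see [3, Chap. 2]), so it tends to $0$. Choose $x_n\in Q$ with $\|x_n-t_nv\|=o(t_n)$. For large $n$ we have $\|x_n\|\le2t_n$, whence

$$\varphi(d_F(x_n))\le2^{k+1}\beta\delta\,t_n^k<as_n^k\le\varphi(s_n).$$

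Thus $d_F(x_n)<s_n=\varepsilon t_n$, and $\limsup_nd_F(t_nv)/t_n\le\varepsilon$. The sequence $(t_n)$ does not depend on $v$, so Corollary 7 gives (L).

Now suppose $\varphi(s)=o(s^k)$. The function $\eta(r):=\sup_{0<s\le r}\varphi(2s)/s$ is finite, positive, and nondecreasing, and $\eta(r)=o(r^{k-1})$. Let $\chi$ be a $C^\infty$ probability density supported in $[1,2]$, and set

$$\zeta(r):=\int\eta(ru)\chi(u)\,du=\frac1r\int\eta(s)\chi(s/r)\,ds\qquad(r>0).$$

The first expression gives $\zeta\ge\eta$. The second shows that $\zeta$ is of class $C^\infty$, with

$$\zeta^{(j)}(r)=O(r^{-j}\eta(2r))=o(r^{k-1-j})\qquad(j\ge0).$$

Define $g(z):=\zeta(|z|)f_0(z)$ and $g(0):=0$. For each $j\ge1$, the function $r^j\alpha^{(j)}(r)$ is bounded near $0$, so that $D^jf_0(z)=O(|z|^{1-j})$. By Leibniz's rule, $D^jg(z)=o(|z|^{k-j})$ for $0\le j\le k$. Therefore $g$ is of class $C^k$ and $g'(0)=0$. The construction does not depend on $k$, which gives the assertion about $C^\infty$ smoothness.

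The feasible set is the double spiral $F=\Phi(\mathbb R)$. At its nonzero points, $g'(z)=\zeta(|z|)f_0'(z)\ne0$. It meets every ray arbitrarily close to $0$, so $T(F,0)=\mathbb R^2$ and (A) holds. By Lemma 10(a), $d_F(z)\le2|f_0(z)|$. Since $|f_0(z)|\le|z|$, we get

$$\varphi(d_F(z))\le\varphi(2|f_0(z)|)\le\eta(|z|)\,|f_0(z)|\le|g(z)|\qquad(z\neq0).$$

Thus (EB$_\varphi$) holds on the whole plane. But $M=\{0\}$ and $f_0$ vanishes on $F$, so the defect is $1$ by Lemma 10(c). ∎

In the setting of (b), a Hölder error bound $d_F\le\beta(d_C\circ g)^\lambda$ therefore guarantees that (A) implies (L) exactly when $\lambda\ge1/k$. For constraints of class $C^1$, the linear error bound in [16, Thm. 11] cannot be replaced with any gauge $\varphi(s)=o(s)$, even if Abadie's condition is assumed at every feasible point.

*Remark.* For $k\ge2$, the assumption that $C$ is semialgebraic cannot simply be dropped. Let $F:=\Phi(\mathbb R)$, $g(z):=(z,|z|^2)$, and

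$$C:=\{(z,w)\in\mathbb R^2\times\mathbb R:\ w-2\langle u,z\rangle+|u|^2\ge d_F(u)^2\ \ \forall u\in\mathbb R^2\}.$$

Then $C$ is closed convex and $g^{-1}(C)=F$. The inequality with $u=z$ gives $d_F(z)^2\le(1+4|z|^2)^{1/2}d_C(g(z))$. The elements of $M$ are nonpositive on $T(F,0)=\mathbb R^2$, so $M=\{0\}$. Hence (A) holds, and (L) fails by Lemma 10(c).

## 7. Synopsis

For $X$ finite dimensional and $M$ closed and convex, the conditions are related as follows. The numbers refer to the statements above, and (CCQ) is taken with the limiting normal cone.

$$\begin{array}{ccccccc}
(\mathrm{CCQ})&\Longrightarrow&(\mathrm{KT})&\overset{7}{\Longrightarrow}&(\mathrm{AA})&\Longrightarrow&(\mathrm A)\\
&&&&\ \Updownarrow{\scriptstyle5}&&\ \Updownarrow{\scriptstyle5}\\
&&&&(\mathrm L)\text{ for }\partial&\Longrightarrow&(\mathrm L)\text{ for }\partial_C
\end{array}$$

The first arrow holds because the polar of the limiting normal cone is the Clarke tangent cone [17, Thm. 6.28]. By Theorem 11, neither of the other two arrows of the first row can be reversed, and no condition on $M$ and the blow-ups of $F$ is equivalent to (AA). For $C^k$ constraints with a convex semialgebraic target, Theorem 12 identifies the error bounds under which the last arrow can be reversed. For a closed nonconvex cone $M$, the role of (AA) is played by the condition $\operatorname{val}(F,M)=0$ of Theorem 8.
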